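# The Size of the Balas–Simonetti Neighborhood for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an ordering of $n$ cities and an integer $k$, and call a tour feasible if it preserves the order of every two cities that lie at least $k$ positions apart. The dynamic program of Balas and Simonetti finds a cheapest feasible tour in time linear in $n$. We ask how many tours it searches. For fixed $k$ this number grows like $\lambda_k^n$, and we prove that, as $k\to\infty$,

$$\lambda_k=\frac1e\Big(k+2\sqrt k-\frac{2\sqrt2}{\pi}\,k^{1/4}+O(1)\Big).$$

The same formula holds for the union of the neighborhoods obtained from all possible arc contractions of the initial tour.

We also treat city-specific integers $k(i)$, for which the feasible tours are the linear extensions of an arbitrary interval order. We show that the entropy lower bound of Kahn and Kim then gives their number within a factor $e^{2\sqrt{nh}}$, where $h$ is the number of cities in a longest precedence chain. The constant 2 is best possible.

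# Chapter 1. Introduction

## 1.1 Background

A tour leaves a home city, visits cities $1,\dots,n$ in some order, and returns. We identify the tour with this order. Given an integer $k\ge2$, Balas [2] considered the tours satisfying

- (i) city $i$ is visited before city $j$ whenever $j\ge i+k$.

He showed that a cheapest one can be found in time $O(k^22^kn)$. He also treated city-specific integers $1\le k(i)\le n-i+1$, with the condition

- (ia) city $i$ is visited before city $j$ whenever $j\ge i+k(i)$.

Simonetti's thesis [15] (see also [3]) implements the algorithm. It uses (ia) to solve time window problems and (i) as a neighborhood for local search.

Neighborhoods of this kind are usually compared by their size and by the time needed to search them [1, 9]. Let $N_k(n)$ be the number of tours satisfying (i), and let $\lambda_k:=\lim_n N_k(n)^{1/n}$. By permuting cities within disjoint blocks, Proposition 2.1.1 of [15] obtains $\lambda_k\ge(k-1)/e$. (That proposition is written with an $O$, but its proof gives a lower bound.) Each city has at most $2k-1$ possible positions, so Bregman's inequality [5] gives $\lambda_k\le(2+o(1))k/e$.

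The numbers $N_k(n)$ also count the permutations in which every cycle lies within $k$ consecutive integers [10]. They have been tabulated for small $k$ [13]. We know of no earlier asymptotic expansion of $\lambda_k$.

Under (ia), associate with city $i$ the interval $I_i:=\{i,\dots,i+k(i)-1\}$. Then $i$ must precede $j$ exactly when $I_i$ lies entirely to the left of $I_j$. The feasible tours are thus the linear extensions of an interval order. Every interval order arises in this way, as one sees by sorting its intervals by left endpoint. Let $N$ be the number of feasible tours, and define

$$V:=\min\Big\{\prod_{i=1}^n\frac1{x_i}\;:\;x>0,\ \sum_{i:\,j\in I_i}x_i\le1\ \text{ for } j=1,\dots,n\Big\}.\tag{1.1}$$

The constraints are the clique inequalities of the incomparability graph, which is perfect. Hence $\log V$ is $n$ times the entropy of that graph, and a theorem of Kahn and Kim [12] (see [8, Lemma 1]) gives

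$$e^{-n}V\le N\le V.\tag{1.2}$$

For a different order, the Boolean lattice, Brightwell and Tetali [6] showed that the lower of the two bounds has the correct exponential order. Two recent preprints concern interval orders. The first [16] gives a limit theorem and shows that exact counting is #P-complete, and the second [17] studies random interval orders. Our contribution lies in the terms beyond the leading exponential order.

## 1.2 Results

All logarithms are natural, and $\log_+:=\max(\log,0)$.

**Theorem 1.2.1** *The limit $\lambda_k$ exists, and $4^{1-k}\lambda_k^n\le N_k(n)\le\lambda_k^n$ for all $n$. As $k\to\infty$,*

$$e\lambda_k=k+2\sqrt k-\frac{2\sqrt2}{\pi}\,k^{1/4}+O(1).\tag{1.3}$$

*Consequently $eN_k(n)^{1/n}$ has the same expansion, uniformly for $n\ge k^2$.*

Disjoint blocks of length $k$ have growth constant $(k!)^{1/k}=(k+O(\log k))/e$. Letting the window slide is therefore worth about $2\sqrt k$ extra cities per block.

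**Theorem 1.2.2** *Under condition (ia), let $h$ be the largest number of pairwise disjoint intervals $I_i$. Then*

$$e^{-n}V\le N\le e^{-n}V\,e^{2\sqrt{nh}}.$$

*The constant $2$ cannot be replaced by a smaller one.*

When $h=o(n)$, the convex program (1.1) thus determines $N$ up to a subexponential factor, whereas (1.2) leaves a factor $e^n$.

Chapter 2 writes $\log N$ as the value of an entropy maximization problem and derives a dual bound. Constant multipliers in that bound give Theorem 1.2.2 (Chapter 3). Theorem 1.2.1 needs random multipliers and a matching primal solution, both built from one linear filter (Chapter 4). Chapter 5 deals with arc contraction.

We borrow several standard tools: Foata's device of cutting a permutation at its records (compare [10]), the sequential quantile transformation [14], adapted multipliers from stochastic control [4], and spectral factorization from prediction theory [11].

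# Chapter 2. The Counting Model

## 2.1 Defining the Growth Constant

Throughout, $K:=k-1$.

**Proposition 2.1.1** *The limit $\lambda_k$ exists, and $4^{-K}\lambda_k^n\le N_k(n)\le\lambda_k^n$.*

**Proof.** Concatenating feasible orders shows that $N_k(m+n)\ge N_k(m)N_k(n)$.

Conversely, call the first $m$ cities low and the other $n$ high. A feasible order is determined by the feasible orders it induces on the two groups, together with its pattern of lows and highs. A high city $j$ can precede a low city $i$ only if $j\le m+K$ and $i>m-K$. The pattern therefore begins with at least $m-K$ lows and ends with at least $n-K$ highs. Hence $N_k(m+n)\le4^KN_k(m)N_k(n)$.

By Fekete's lemma the limit exists and equals both $\sup_nN_k(n)^{1/n}$ and $\inf_n(4^KN_k(n))^{1/n}$. $\square$

## 2.2 Writing the Count as an Integral

From here through Chapter 4 we number the cities backwards. Then $I_i=\{i-k(i)+1,\dots,i\}$, and (ia) says that no city smaller than $\min I_i$ is visited before $i$. Put $J_i:=I_i\setminus\{i\}$. Under (i), we have $J_i=\{j\ge1:i-K\le j<i\}$.

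For $y\in[0,\infty)^n$ let $S_i:=\sum_{j\in J_i}y_j$. For $S\ge0$ let

$$\omega_S(dy):=S\,\delta_0(dy)+e^{-y}\,dy,$$

where $\delta_0$ is the unit mass at $0$. Since $S_i$ depends only on $y_1,\dots,y_{i-1}$, the product $\Omega(dy):=\prod_i\omega_{S_i}(dy_i)$ defines a measure on $[0,\infty)^n$.

**Proposition 2.2.1** *The total mass of $\Omega$ is $N$. Under condition (i), the probability measure $Q:=\Omega/N$ satisfies $\mathbb E_Qy_j^2\le k(k+1)$ for all $j$.*

**Proof.** Call a city a *leader* of a tour if it is smaller than all cities visited before it. Assign each other city $i$ to the last leader $\ell(i)$ visited before it. This is the smallest city preceding $i$, so the tour is feasible if and only if $\ell(i)\in J_i$ for every nonleader $i$.

Conversely, choose a set $R$, a map $\ell$ from its complement to $R$ with $\ell(i)\in J_i$, and an ordering of each set $\ell^{-1}(j)$. List $R$ in decreasing order, following each $j$ by $\ell^{-1}(j)$. This is the unique tour with these data. Therefore

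$$N=\sum_R\sum_\ell\prod_{j\in R}|\ell^{-1}(j)|!\,.$$

On the face where $y_j>0$ exactly for $j\in R$, the measure $\Omega$ has density

$$\prod_{j\in R}e^{-y_j}\prod_{i\notin R}S_i=\sum_\ell\prod_{j\in R}y_j^{|\ell^{-1}(j)|}e^{-y_j}.$$

Integration gives the first claim. The formula also shows that $Q$ is a mixture of laws under which $y_j$ is either zero or gamma distributed with shape $|\ell^{-1}(j)|+1$. Under (i) this shape is at most $k$, which gives the second claim. $\square$

## 2.3 Primal and Dual Bounds

Let $\nu=(1-q)\delta_0+f(y)\,dy$ be a probability law that is absolutely continuous with respect to $\omega_S$. Define its *gain* by

$$\Gamma(\nu,S):=-\int\log\frac{d\nu}{d\omega_S}\,d\nu=(1-q)\log\frac S{1-q}-\int f\log f\,dy-\int yf\,dy.\tag{2.1}$$

The first term is $0$ when $q=1$.

**Proposition 2.3.1** *Let $y_1,\dots,y_n$ be random, and let $\nu_i$ be the conditional law of $y_i$ given the earlier variables. Suppose that each $\nu_i$ is absolutely continuous with respect to $\omega_{S_i}$, and that each $\log\frac{d\nu_i}{d\omega_{S_i}}(y_i)$ is integrable. Then*

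$$\sum_i\mathbb E\,\Gamma(\nu_i,S_i)\le\log N.$$

*The law $Q$ satisfies the hypotheses and gives equality.*

**Proof.** The product $L$ of the conditional densities is the density of $y$ with respect to $\Omega$. The left side equals $\mathbb E\log(1/L)$, which by Jensen's inequality is at most $\log\mathbb E(1/L)\le\log N$.

For $Q$ we have $L=1/N$. The $i$-th conditional density is $P_i/P_{i-1}$, where $P_i(y_1,\dots,y_i):=\int\prod_{j>i}\omega_{S_j}(dy_j)$. Each $P_i$ is a polynomial with nonnegative coefficients, and it is nonzero on every face of positive mass. So $\log P_i$ is integrable under the gamma mixture $Q$. $\square$

Under $Q$, the density $f$ in $\nu_i$ is $e^{-y}$ times a nonzero polynomial with nonnegative coefficients. In particular it is continuous and positive on $(0,\infty)$.

We now generate $Q$ from independent variables. Let $U_i$, $i\in\mathbb Z$, be independent and uniform on $(0,1)$, and let $\mathcal F_i$ be generated by the $U_j$ with $j\le i$. Given $y_1,\dots,y_{i-1}$, put

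$$T_i(t):=\nu_i((t,\infty)),\qquad y_i:=\int_0^\infty\mathbf 1\{U_i<T_i(t)\}\,dt.\tag{2.2}$$

Then $y$ has law $Q$. The multipliers in the next bound are functions of the $U_i$, so they can be chosen without knowing $Q$.

**Proposition 2.3.2** *Let $x_i$ be $\mathcal F_{i-1}$-measurable and bounded between two positive constants. Let $c_i$ be $\mathcal F_i$-measurable, square integrable, and bounded below by a positive constant. With the past fixed, regard $c_i$ as a function of $U_i$, and put*

$$C_i(u):=\int_0^uc_i(u')\,du',\qquad r_j:=c_j-1+\sum_{i:\,j\in J_i}\mathbb E(x_i\mid\mathcal F_j).$$

*Then*

$$\log N\le\sum_{i=1}^n\mathbb E\Big[-1-\log x_i+\int_0^1\log_+\frac{x_i}{C_i(u)}\,du\Big]+\sum_{j=1}^n\mathbb E[y_jr_j].\tag{2.3}$$

**Proof.** Condition on $\mathcal F_{i-1}$ and drop the index $i$. The inequality $a\log(b/a)\le b-a$ gives

$$(1-q)\log\frac S{1-q}\le xS-(1-q)(1+\log x)$$

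and

$$-f(t)\log f(t)\le C(T(t))-f(t)-f(t)\log C(T(t)).$$

By (2.2) and Fubini's theorem, $\int_0^\infty C(T(t))\,dt=\mathbb E(cy\mid\mathcal F_{i-1})$. The substitution $u=T(t)$ gives $\int_0^\infty f\log C(T)\,dt=\int_0^q\log C(u)\,du$. Inserting these in (2.1), we get

$$\Gamma(\nu,S)\le-1-\log x+\int_0^q\log\frac x{C(u)}\,du+xS+\mathbb E\big((c-1)y\mid\mathcal F_{i-1}\big).$$

The integral is at most the one in (2.3). Take expectations, sum over $i$, and use the equality case of Proposition 2.3.1. Since $y_j$ is $\mathcal F_j$-measurable, the last two terms sum to $\sum_j\mathbb E[y_jr_j]$. $\square$

# Chapter 3. City-Specific Precedence Constraints

**Proof of Theorem 1.2.2.** The lower bound is that of (1.2).

For the upper bound, let $x^*$ be optimal in (1.1). A family of intervals with at most $h$ pairwise disjoint members can be pierced by $h$ points. Adding the constraints for these points gives $\sum_ix_i^*\le h$.

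Let $\kappa:=\sqrt{h/n}$, and apply Proposition 2.3.2 with the constants

$$x_i:=\frac{x_i^*}{1+\kappa},\qquad c_i:=\frac\kappa{1+\kappa}.$$

The constraints of (1.1) give $r_j\le0$. Since $\int_0^\infty\log_+(t/u)\,du=t$, the integral in (2.3) is at most $x_i^*/\kappa$. Thus

$$\log N\le\log V-n+n\log(1+\kappa)+\frac h\kappa\le\log V-n+2\sqrt{nh}.$$

For sharpness, take condition (i) with $n=k^2$, so that $h=n/k$. The point $x_i=1/k$ is feasible in (1.1). It is optimal by the arithmetic-geometric mean inequality, because every feasible point has $\sum x_i\le h$. So $V=k^n$. Theorem 1.2.1, which is proved independently below, gives

$$\log\frac N{e^{-n}V}=\big(2-O(k^{-1/4})\big)\sqrt{nh}.\qquad\square$$

# Chapter 4. Precedence Constraints with a Single k

In this chapter $K$ is large, $\mu:=\sqrt K$, and $p:=1/\mu$. Implied constants are independent of $K$, $n$, and the city index. A quantity is *negligible* if it is $O(K^{-s})$ for every fixed $s$. We write $\|X\|_r$ for the $L^r$ norm of a random variable and $\|g\|$ for the Euclidean norm of a sequence.

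The following picture motivates the proof. About one city in $\mu$ is a leader, and its variable $y_i$ is of order $\mu$. This accounts for the term $2\sqrt k$. The gain is concave in $S_i$, so fluctuations of the moving sum $S_i$ are penalized. They can be damped by adjusting the mean of each new $y_i$, but this costs entropy. The best compromise is a least squares problem, whose value gives the term in $k^{1/4}$.

## 4.1 Constructing the Filter

Let $\langle\cdot\rangle$ denote the mean over the unit circle $|z|=1$. Define

$$D(z):=\frac{z+\dots+z^K}K,\qquad w:=1+2\mu|D|^2,\qquad\Delta:=e^{\langle\log w\rangle}-1.$$

**Proposition 4.1.1** $\displaystyle\Delta=\frac{4\sqrt2}\pi K^{-3/4}+O(K^{-1})$.

**Proof.** At $z=e^{2\mathrm i\varphi}$ we have $|D|=|\sin K\varphi|/(K|\sin\varphi|)$. Write $\varphi=(t+\pi j)/K$ with $0<t<\pi$ and $0\le j<K$. Define $\eta=\eta(t)$ by $\sinh\eta=\sqrt{2\mu}\,(\sin t)/K$. Then

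$$K\langle\log w\rangle=\frac1\pi\int_0^\pi\sum_{j=0}^{K-1}\log\Big(1+\frac{\sinh^2\eta}{\sin^2((t+\pi j)/K)}\Big)\,dt.$$

Apply the identity $\sin K\zeta=2^{K-1}\prod_{j=0}^{K-1}\sin(\zeta+\pi j/K)$ at $\zeta=t/K+\mathrm i\eta$ and at $\zeta=t/K$. Since $|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b$, the sum equals

$$\log\frac{\sin^2t+\sinh^2K\eta}{\sin^2t}.$$

This fraction lies between $\cosh^2K\eta$ and $\cosh^2K\eta/\sin^2t$. Also $K\eta=\sqrt{2\mu}\sin t+O(1)$. So the sum is $2\sqrt{2\mu}\sin t+O(1+|\log\sin t|)$, and integration gives

$$K\langle\log w\rangle=\frac{4\sqrt{2\mu}}\pi+O(1).$$

Finally, $\Delta=\langle\log w\rangle+O(K^{-3/2})$. $\square$

**Proposition 4.1.2** *There are absolutely summable real sequences $(g_l)_{l\ge1}$ and $(b_l)_{l\ge1}$ such that $A(z):=1+\sum g_lz^l$ satisfies $D(z)A(z)=\sum b_lz^l$, and*

$$\|g\|^2+2\mu\|b\|^2=\Delta,\tag{4.1}$$

$$\frac{2\mu}K\sum_{m=1}^Kb_{l+m}=\begin{cases}\Delta,&l=0,\\-g_l,&l\ge1,\end{cases}\tag{4.2}$$

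$$\max_l|g_l|=O(K^{-3/4}),\qquad\max_l|b_l|=O(K^{-7/8}).\tag{4.3}$$

**Proof.** The function $w$ is an even, strictly positive trigonometric polynomial. By the Fejér–Riesz theorem [11], $w=|W|^2$ on the circle, where $W$ is a real polynomial with no zero in the closed unit disk. The mean value property of $\log|W|$ gives $W(0)^2=1+\Delta$.

Put $A:=W(0)/W$. It is analytic on a neighborhood of the closed disk, so its coefficients are absolutely summable. On the circle,

$$|A|^2w=1+\Delta.$$

Taking means and using Parseval's identity gives (4.1).

The same equation gives $2\mu\overline D\cdot DA=(1+\Delta)/\overline A-A$. The function $1/\overline A$ has constant term $1$ and contains no positive power of $z$. Comparing coefficients of $z^l$ for $l\ge0$ gives (4.2).

Since $w\ge1$, the function $\sqrt{1+\Delta}-\operatorname{Re}A$ is nonnegative on the circle. Its mean is at most $\Delta/2$, and its $l$-th Fourier coefficient is $-g_l/2$. Hence $|g_l|\le\Delta$. Lastly, $Kb_l$ is a sum of at most $K$ coefficients of $A$, so $K|b_l|\le1+\sqrt K\,\|g\|=O(K^{1/8})$. $\square$

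## 4.2 Estimating the Moments

Let $(\xi_i)_{i\in\mathbb Z}$ be martingale differences, with conditional variances $v_i$. Define

$$\alpha_i:=\sum_{l\ge1}g_l\xi_{i-l},\qquad\beta_i:=\sum_{l\ge1}b_l\xi_{i-l}.\tag{4.4}$$

Both have mean zero and are determined before step $i$. For a random variable $X$, let $\hat X:=X\,\mathbf 1\{|X|\le1/4\}$.

**Proposition 4.2.1** *Suppose that $\mathbb E(|\xi_i|^r\mid\text{past})=O(\mu^{r-1})$ for every fixed $r\ge2$, uniformly in the past.*

*(a) For every fixed $r\ge2$, we have $\|\alpha_i\|_r=O(K^{-1/8})$ and $\|\beta_i\|_r=O(K^{-3/8})$. The norms $\|\alpha_i-\hat\alpha_i\|_r$ and $\|\beta_i-\hat\beta_i\|_r$ are negligible.*

*(b) Suppose also that $\mathbb Ev_i\le2\mu(1+O(K^{-1/4}))$ and $\|v_i-\mathbb Ev_i\|_2=O(\mu K^{-1/8})$ for all $i$. Then*

$$\mathbb E\alpha_i^2\le2\mu\|g\|^2+O(K^{-1/2}),\qquad\mathbb E\beta_i^2\le2\mu\|b\|^2+O(K^{-1}),\qquad\mathbb E\alpha_i^3=O(K^{-1/2}).$$

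**Proof.** The series (4.4) converge in every $L^r$, so it suffices to estimate their finite partial sums.

(a) The Burkholder–Rosenthal inequality [7] states that, for martingale differences $X_l$ and $r\ge2$,

$$\mathbb E\Big|\sum X_l\Big|^r=O_r\Big(\mathbb E\Big(\sum\mathbb E(X_l^2\mid\text{past})\Big)^{r/2}+\sum\mathbb E|X_l|^r\Big).$$

For a sum of the $\xi$'s with coefficients $a_l$, the right side is

$$O\big((\mu\|a\|^2)^{r/2}+\mu\|a\|^2(\mu\max|a_l|)^{r-2}\big).$$

By Section 4.1, both $\mu\|g\|^2$ and $\mu\max|g_l|$ are $O(K^{-1/4})$. Also $\mu\|b\|^2=O(K^{-3/4})$ and $\mu\max|b_l|=O(K^{-3/8})$. This gives the two norm bounds. The claim about truncation follows from $|X-\hat X|^r\le4^s|X|^{r+s}$, with $s$ arbitrarily large.

(b) The second moment bounds follow from the orthogonality of the $\xi_i$. For the third moment, put $M_l:=\sum_{m>l}g_m\xi_{i-m}$. Expanding the cube one increment at a time gives

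$$\mathbb E\alpha_i^3=\sum_lg_l^3\,\mathbb E\xi_{i-l}^3+3\sum_lg_l^2\,\mathbb E[M_lv_{i-l}].$$

The first sum is $O(\mu^2\|g\|^2\max|g_l|)=O(K^{-1/2})$. We have $\mathbb EM_l=0$ and $\|M_l\|_2\le\|\alpha_i\|_2$, so the Cauchy–Schwarz inequality gives $\mathbb E[M_lv_{i-l}]=O(\mu K^{-1/4})$. The second sum is therefore $O(\mu K^{-1/4}\|g\|^2)=O(K^{-1/2})$. $\square$

By (a), adding or removing hats changes these moments, and the zero means, only negligibly. We use this below without further comment.

## 4.3 The Lower Bound

**Proposition 4.3.1** $\log\lambda_k\ge\log K-1+2p-\Delta/2-O(K^{-1})$.

**Proof.** We construct a process for Proposition 2.3.1. Put $\xi_i:=0$ for $i\le0$. At step $i\ge1$, define $\alpha_i$ by (4.4), and set

$$m_i:=1+\hat\alpha_i,\qquad q_i:=p\sqrt{m_i}.$$

Call the step *regular* if $i>K$ and $S_i\ge K/2$.

- At a regular step, $y_i=0$ with probability $1-q_i$. Otherwise $y_i$ is exponential with mean $\mu\sqrt{m_i}$.
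- At any other step, $y_i$ is exponential with mean $m_i$.

In both cases $y_i$ has conditional mean $m_i$, and we put $\xi_i:=y_i-m_i$. Since $3/4\le m_i\le5/4$, the hypotheses of Propositions 2.3.1 and 4.2.1(a) hold.

*The moving sum.* For $i>K$ let $\sigma_i:=S_i/K-1$. We have $y_j-1=\xi_j+\hat\alpha_j$ and $DA=\sum b_lz^l$, so

$$\sigma_i=\beta_i+\frac1K\sum_{m=1}^K(\hat\alpha_{i-m}-\alpha_{i-m}).$$

Thus $\|\sigma_i-\beta_i\|_r$ is negligible for every fixed $r$. By Markov's inequality, a step $i>K$ fails to be regular with negligible probability.

*The variances.* At a regular step,

$$v_i=2\mu m_i^{3/2}-m_i^2=2\mu\big(1+\tfrac32\hat\alpha_i+O(\hat\alpha_i^2+p)\big).$$

At every other step, including all $i\le K$, we have $v_i=O(1)$. So the hypotheses of Proposition 4.2.1(b) hold as well.

*The gain.* An irregular step has gain $1+\log m_i-m_i=O(1)$. At a regular step, dropping the index, we have $f(y)=K^{-1}e^{-y/(\mu\sqrt m)}$. Then (2.1) gives

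$$\Gamma=\log K-m+q-(1-q)\log(1-q)+(1-q)\log(1+\sigma).$$

Now $-\log(1-q)\ge q$, and $\log(1+\sigma)\ge\sigma-\sigma^2/2-|\sigma|^3$ for $\sigma\ge-1/2$. Hence

$$\Gamma\ge\log K-m+2q-q^2+(1-p)\sigma-(q-p)\sigma-\tfrac12\sigma^2-|\sigma|^3.\tag{4.5}$$

For $i>K$ we may take the expectation of the right side over the whole probability space. By Cauchy–Schwarz, the irregular event contributes a negligible error.

The quantities $\mathbb Em-1$ and $\mathbb E\sigma$ are negligible. Furthermore,

$$q^2=O(K^{-1}),\qquad\mathbb E|(q-p)\sigma|=O(pK^{-1/8}K^{-3/8})=O(K^{-1}),\qquad\mathbb E|\sigma|^3=O(K^{-9/8}).$$

For the two remaining terms, Proposition 4.2.1 gives

$$2\,\mathbb Eq=2p\,\mathbb E\Big[1+\frac{\hat\alpha}2-\frac{\hat\alpha^2}8+\frac{\hat\alpha^3}{16}+O(\hat\alpha^4)\Big]\ge2p-\tfrac12\|g\|^2-O(K^{-1}),$$

$$\tfrac12\mathbb E\sigma^2\le\mu\|b\|^2+O(K^{-1}).$$

By (4.1) and (4.5), every step $i>K$ has expected gain at least $\log K-1+2p-\Delta/2-O(K^{-1})$. Apply Proposition 2.3.1, divide by $n$, and let $n\to\infty$. $\square$

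## 4.4 The Upper Bound

We first estimate the integral that will appear in (2.3). Let $G(s):=\int_0^s\log_+(1/t)\,dt$. Thus $G(s)=s(1-\log s)$ for $s\le1$, and $G(s)=1$ for $s\ge1$.

**Proposition 4.4.1** *For $a,\tau\in[1/2,2]$ and $0\le\varepsilon\le1$,*

$$\Phi(a,\tau,\varepsilon):=\int_0^\infty\log_+\frac\tau{as+\varepsilon G(s)}\,ds\le\frac\tau a-\frac\varepsilon a\Big(1+\frac\tau a\Big)+O\Big(\varepsilon^2+\varepsilon\Big(\frac\tau a-1\Big)^2\Big).$$

**Proof.** Put $\rho:=\tau/a$ and $\theta:=\varepsilon/a$. The integrand vanishes for $s\ge\rho$, so

$$\Phi=\int_0^\rho\log\frac\rho s\,ds-\int_0^\rho\log\Big(1+\frac{\theta G(s)}s\Big)\,ds+\int_0^\rho\log_+\frac{s+\theta G(s)}\rho\,ds.$$

The first integral equals $\rho$. Since $G\le1$, the third integrand vanishes for $s\le\rho-\theta$ and never exceeds $\theta/\rho$. The third integral is therefore at most $\theta^2/\rho$.

For the second integral, use $\log(1+t)\ge t-t^2/2$ and $\int_0^\infty(G(s)/s)^2\,ds<\infty$. It is at least $\theta H(\rho)-O(\theta^2)$, where $H(\rho):=\int_0^\rho G(s)\,ds/s$. We have $H(1)=2$ and $H'(1)=1$, and $H'$ is Lipschitz on $[1/4,4]$. Hence $H(\rho)=1+\rho+O((\rho-1)^2)$, and the claim follows. $\square$

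**Proposition 4.4.2** $\log\lambda_k\le\log K-1+2p-\Delta/2+O(K^{-1})$.

**Proof.** With the uniform variables of Section 2.3, now put

$$\xi_i:=\mu\log_+(p/U_i)-1,\qquad i\in\mathbb Z.$$

These variables are independent. They have mean $0$, variance $2\mu-1$, and $r$-th absolute moment $O(\mu^{r-1})$. So both parts of Proposition 4.2.1 apply. In Proposition 2.3.2 choose

$$x_i:=\frac{1-p-\hat\beta_i}K,\qquad c_i:=p\Big(1-\frac{\hat\alpha_i}2+\frac{\Delta\xi_i}2\Big).$$

Since $\xi_i\ge-1$, these multipliers are admissible for large $K$.

*The residuals.* By (4.2),

$$\frac1K\sum_{m=1}^K\mathbb E(\beta_{j+m}\mid\mathcal F_j)=\sum_{l\ge0}\Big(\frac1K\sum_{m=1}^Kb_{l+m}\Big)\xi_{j-l}=\frac p2(\Delta\xi_j-\alpha_j).$$

The variables $x_i$ are defined and positive also for $i>n$, so including those terms can only increase $r_j$. It follows that

$$r_j\le c_j-1+\sum_{m=1}^K\mathbb E(x_{j+m}\mid\mathcal F_j)=\frac p2(\alpha_j-\hat\alpha_j)+\frac1K\sum_{m=1}^K\mathbb E(\beta_{j+m}-\hat\beta_{j+m}\mid\mathcal F_j).$$

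The right side has negligible $L^2$ norm. Also $y_j\ge0$, and $\|y_j\|_2\le k+1$ by Proposition 2.2.1. Hence $\mathbb E[y_jr_j]$ is bounded above by a negligible quantity.

*The logarithm.* We drop the index $i$. Taylor expansion gives

$$-\log x=\log K+(p+\hat\beta)+\tfrac12(p+\hat\beta)^2+O(p^3+|\hat\beta|^3).$$

Therefore

$$\mathbb E[-\log x]\le\log K+p+\mu\|b\|^2+O(K^{-1}).\tag{4.6}$$

*The integral.* Put

$$a:=1-\frac{\hat\alpha+\Delta}2,\qquad\tau:=1-p-\hat\beta,\qquad\varepsilon:=\frac{\mu\Delta}2=O(K^{-1/4}).$$

Then $x=p^2\tau$ and $C(ps)=p^2(as+\varepsilon G(s))$. Substituting $u=ps$ shows that the integral in (2.3) is at most $p\,\Phi(a,\tau,\varepsilon)$. Since $\Delta=O(p)$,

$$\frac\tau a=1+\frac{\hat\alpha}2+\frac{\hat\alpha^2}4+\frac{\hat\alpha^3}8-\hat\beta+O(\hat\alpha^4+|\hat\alpha\hat\beta|+p),$$

$$\frac1a\Big(1+\frac\tau a\Big)=2+\frac{3\hat\alpha}2-\hat\beta+O(\hat\alpha^2+\hat\beta^2+p).$$

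By Proposition 4.2.1, the first expression has expectation at most $1+\mu\|g\|^2/2+O(K^{-1/2})$. The second has expectation $2+O(K^{-1/4})$. Moreover $\mathbb E(\tau/a-1)^2=O(K^{-1/4})$. Proposition 4.4.1 now gives

$$p\,\mathbb E\Phi\le p\Big(1+\frac{\mu\|g\|^2}2-2\varepsilon+O(K^{-1/2})\Big)=p+\tfrac12\|g\|^2-\Delta+O(K^{-1}).\tag{4.7}$$

Insert (4.6) and (4.7) in (2.3). By (4.1), $\mu\|b\|^2+\frac12\|g\|^2-\Delta=-\Delta/2$. Divide by $n$ and let $n\to\infty$. $\square$

**Proof of Theorem 1.2.1.** Propositions 4.1.1, 4.3.1 and 4.4.2 give

$$\log\lambda_k=\log K-1+\frac2{\sqrt K}-\frac{2\sqrt2}\pi K^{-3/4}+O(K^{-1}).$$

Exponentiating and substituting $K=k-1$ gives (1.3). The bounds on $N_k(n)$ are Proposition 2.1.1. For $n\ge k^2$ they imply $N_k(n)^{1/n}=\lambda_k(1+O(1/k))=\lambda_k+O(1)$. $\square$

## 4.5 Numerical Comparison

Table 4.1 compares (1.3) with approximate values of $e\lambda_k$ estimated from the counts in [13]. It plays no part in the proofs. The remainder is close to $0.7$ in each case.

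Table 4.1: The Growth Constant for Small $k$

| $k$ | $e\lambda_k$ (approximate) | $k+2\sqrt k-\frac{2\sqrt2}\pi k^{1/4}$ |
|---|---|---|
| 2 | 4.40 | 3.76 |
| 3 | 5.94 | 5.28 |
| 5 | 8.8 | 8.13 |
| 6 | 10.2 | 9.49 |

# Chapter 5. Contracting Arcs

The iterated procedure of [15, Section 4.1] contracts a set of arcs of the current tour, applies condition (i) to the shortened tour, and expands the result. In the symmetric case, contracted paths may also be reinserted in reverse. We take the node containing the home city as the new home. Let $N_k^*(n)$ be the number of tours obtainable in one such round, over all choices of the contracted set.

**Proposition 5.1** *We have $N_k(n)\le N_k^*(n)\le(\lambda_k+2)^{n+1}$. Hence $eN_k^*(n)^{1/n}$ has the expansion (1.3), uniformly for $n\ge k^2$.*

**Proof.** Contracting no arcs gives the lower bound. Suppose that $m+1$ of the $n+1$ arcs are left uncontracted. Then $m$ nodes remain besides the home, and at most $n-m$ contracted paths can be reversed. By Proposition 2.1.1,

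$$N_k^*(n)\le\sum_{m=0}^n\binom{n+1}{m+1}2^{n-m}\lambda_k^m\le(\lambda_k+2)^{n+1}.$$

For $n\ge k^2$, the $n$-th roots of both bounds are $\lambda_k+O(1)$. $\square$

Contraction lets cities move arbitrarily far. Nevertheless, all contractions together raise the growth constant by at most $2$.

# Chapter 6. Conclusions

We have determined the growth constant of the Balas–Simonetti neighborhood up to a bounded additive error. Disjoint blocks account for the leading term $k/e$. Sliding the window adds $2\sqrt k/e$, less a correction of order $k^{1/4}$, and arc contraction adds only a bounded amount. For city-specific constraints, such as those derived from time windows, one convex program gives the number of tours satisfying the precedence constraints within a factor $e^{2\sqrt{nh}}$.

We have not shown that the remainder in (1.3) converges, although Table 4.1 suggests that it does. It would also be of interest to count the tours searched in the prize-collecting model of [15, Chapter 6].
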